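# Descending Price Auctions with Few Price Levels and Their Worst Symmetric Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auctioneer sells $m$ units to i.i.d. unit-demand buyers through a descending price auction with $k$ preannounced price levels and private sales, as in Alaei, Makhdoumi, Malekian and Niazadeh (2022). Their analysis treats the buyers' equilibrium as unique. It is not, and we study what the best $k$ prices guarantee in their worst symmetric equilibrium. If $m\to\infty$ and $k=o(\sqrt m)$, the worst-case fraction of optimal revenue lost, over regular distributions, is $(1+o(1))/\sqrt{2\pi m}$. This is the loss of a single posted price, including the leading constant. For all $k\le cm$, where $c>0$ is an absolute constant, the loss is $\Theta(1/(k+\sqrt m))$. Both statements also hold for welfare, over distributions that need not be regular and may have an atom at zero.

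## 1 Introduction

A posted price for $m$ identical units leaves units unsold when demand is low and rations them at random when demand is high. In the worst case this costs about a $1/\sqrt{2\pi m}$ fraction of the optimal revenue. A continuous descending clock with a reserve removes the loss for regular i.i.d. buyers. Alaei et al. (2022) study the auction between these two, in which the clock visits only $k$ announced prices. They call it the $k$-level descending price auction, or $k$-DPA.

Their method lets the auctioneer choose the value thresholds at which buyers move from one price to the next. Choosing thresholds is a non-strategic problem, the batched prophet inequality, and any thresholds can be supported by suitable prices. To conclude that those prices earn the corresponding revenue, they assert that the buyers' equilibrium is unique.

With finitely many prices, uniqueness fails. If the other buyers wait for a low price and the risk of being rationed there is small, no buyer wants to pay a full increment to jump the queue. A large supply makes this risk very small. The auctioneer controls only the prices, which raises the following question.

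> *How many price levels does a descending auction need before it can guarantee more than a posted price, whichever equilibrium the buyers play?*

We show that it needs $\Omega(\sqrt m)$ levels, and we find the rate of improvement beyond that point for symmetric equilibria.

### 1.1 Main Contribution

We keep the model of Alaei et al. and their solution concept, symmetric Bayes-Nash equilibrium. The auctioneer knows the instance and chooses the prices, which are then evaluated at their worst symmetric equilibrium.

**Main Result 1 (informal):** *Let $m\to\infty$ and $k=o(\sqrt m)$. There are regular i.i.d. instances on which every list of $k$ prices has a symmetric equilibrium that loses at least a $(1-o(1))/\sqrt{2\pi m}$ fraction of the optimal revenue. One posted price matches this bound.*

The loss comes from equilibrium selection. The instances can be chosen so that two prices have another equilibrium arbitrarily close to optimal (Remark 1). Hence no analysis of the batched prophet inequality alone can detect it.

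To build the bad equilibrium, we delete all prices above a suitable gap in the list, solve the smaller game, and show that nobody wants the deleted prices back. With few levels, such a gap appears almost immediately above the lowest relevant price. The relevant prices that survive are then too close together to sort the buyers.

**Main Result 2 (informal):** *For regular i.i.d. buyers and $k\le m$, there are $k$ explicit prices that lose an $O(1/k)$ fraction of the optimal revenue in every symmetric equilibrium. For $k\le cm$, with $c$ a small absolute constant, the best possible guarantee is a loss of $\Theta(1/(k+\sqrt m))$.*

**Main Result 3 (informal):** *The same results hold for welfare, with regularity dropped and an atom at zero allowed.*

### 1.2 Further Related Literature

**Posted prices.** One price guarantees a $1-e^{-m}m^m/m!$ fraction of the optimum in our setting (Yan, 2011). Dütting, Fischer and Klimm (2016) show that this is tight for revenue, and Arnosti and Ma (2021) do so for welfare. Those lower bounds concern $k=1$. We extend their leading term to every $k=o(\sqrt m)$.

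**Auctions with few bid levels.** Chwe (1989) studies first-price auctions on a grid. Wilson (1989) and Blumrosen, Nisan and Segal (2007) obtain losses of order $1/k^2$ when the designer chooses how values are divided into $k$ classes. Alaei et al. (2022) also let the designer choose this division. We use their model and threshold description, but none of their approximation bounds. Those bounds cannot all hold as stated: the multi-unit expression tends to about $1.06$ for $m=2$ and $k=3$, and an exponential rate for one unit conflicts with the $\Omega(1/k^2)$ bound of Blumrosen et al. Hartline, Shah and vonAllmen (2026) study the asymptotic efficiency of first-price auctions as the supply grows.

**Multiple equilibria.** Uniqueness holds for i.i.d. buyers with a continuum of bids (Chawla and Hartline, 2013). Its failure on a grid is not a new observation. For example, Chemla (2026) uses an equilibrium in which two bidders pool two steps below their value. The dependence of a buyer's willingness to wait on the waiting of others is central to Hörner and Samuelson (2011). Correa, Montoya and Thraves (2016) find multiple equilibria under preannounced multi-unit markdowns. Our contribution is to quantify the cost of multiplicity when the prices are chosen to minimize it. We know of no earlier tight bounds on this cost.

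**Organization:** Section 2 gives the model and describes its equilibria. Sections 3 and 4 prove the lower and upper bounds for revenue. Section 5 treats welfare, and Section 6 concludes. The Appendix contains the omitted proofs.

## 2 Problem Formulation and Equilibrium

### 2.1 The Environment

There are $m$ units and $n>m$ unit-demand buyers with quasi-linear utilities. Values are non-negative and i.i.d. from a distribution $G$ with finite positive mean. The auctioneer announces at most $k$ prices $p_1>p_2>\dots>0$. Each buyer bids one of them or abstains. The $m$ highest bidders win and pay their bids, with ties broken uniformly at random. This is equivalent to a descending clock on which sales are not observed.

We identify a buyer with her *rank* $s$, which is uniform on $[0,n]$, and write her value as $V(s)=G^{-1}(1-s/n)$. Small ranks have high values. We call $G$ *admissible* if $V$ is continuous, and strictly decreasing wherever it is positive. This allows an atom at zero, which can be read as the buyer being absent.

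We call an admissible $G$ *regular* if $V$ is strictly decreasing and the revenue curve $R(s)=sV(s)$ is concave. The left derivative $\phi$ of $R$ is then Myerson's virtual value. We write $r^*$ for a maximizer of $R$.

Let $S$ be the $m$-th smallest of $n-1$ independent ranks. Then $S/n\sim\mathrm{Beta}(m,n-m)$, so
$$\mathbb E[S]=m,\qquad \sigma^2\triangleq\operatorname{Var}(S)=\frac{m(n-m)}{n+1}\le\min\{m,n-m\}.$$
Define
$$x(s)=\mathbb P[S>s],\qquad F(s)=\int_0^s x=\mathbb E[\min\{S,s\}].$$
If the $m$ smallest ranks win, then $x(s)$ is the winning probability of rank $s$, and $F(s)$ is the expected number of winners with rank at most $s$. The function $F$ is increasing and concave. The optimal welfare and, for regular $G$, the optimal revenue (Myerson, 1981) are
$$\text{Wel-OPT}=\int_0^nVx,\qquad \text{Rev-OPT}=\int_0^n\phi^+x=\mathbb E[R(\min\{S,r^*\})].$$

### 2.2 Auctioneer's Problem

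Write Rev and Wel for the expected revenue and welfare of a Bayes-Nash equilibrium (BNE), in which mixed strategies are allowed. We study
$$\mathcal L_{\rm rev}(k,m)\triangleq\sup_{n,\ \text{regular }G}\ \ \inf_{\text{at most }k\text{ prices}}\ \ \sup_{\text{symmetric BNE}}\left(1-\frac{\text{Rev}}{\text{Rev-OPT}}\right).$$
The welfare loss $\mathcal L_{\rm wel}(k,m)$ is defined in the same way, over admissible $G$.

### 2.3 The Buyers' Bayes-Nash Equilibria

The next proposition collects standard facts. Part (i) follows the approach of Athey (2001), part (ii) is the threshold description of Alaei et al., and part (iii) is Myerson's payment identity.

**Proposition 1.** *Fix an admissible $G$ and prices $p_1>\dots>p_k>0$.*

*(i) A symmetric BNE exists.*

*(ii) Every symmetric BNE is given almost everywhere by cutoffs $0=T_0\le T_1\le\dots\le T_k\le n$. Ranks in $(T_{j-1},T_j)$ bid $p_j$, and ranks above $T_k$ abstain. If $T_{j-1}<T_j$, then $V(T_j)\ge p_j$, and the bid $p_j$ wins with probability $\frac{F(T_j)-F(T_{j-1})}{T_j-T_{j-1}}$. If $T_k<n$, then $V(T_k)\le p_k$.*

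*(iii) Let $\bar x(s)$ and $u(s)$ be the winning probability and utility of rank $s$ in a symmetric BNE. If $G$ is regular, then $u(s)-u(t)=\int_s^t\bar x|V'|$ for $s\le t$, and the buyers with rank at most $t$ pay $\int_0^t\phi\bar x-t\,u(t)$ in total, in expectation.*

We call a nondegenerate interval $[T_{j-1},T_j]$ a *cell*. The expected number of winners with rank at most $s$ is $\bar F(s)=\int_0^s\bar x$. It satisfies $\bar F\le F$, with equality at every cutoff.

The known guarantee for one price is our baseline.

**Proposition 2** (Yan, 2011). *For all $k$ and $m$, both losses are at most $e^{-m}m^m/m!\le1/\sqrt{2\pi m}$.*

## 3 A Lower Bound for Revenue

### 3.1 Few Price Levels Are No Better Than One

**Theorem 1.** *(i) If $m\to\infty$ and $k=o(\sqrt m)$, then*
$$\mathcal L_{\rm rev}(k,m)=\frac{1+o(1)}{\sqrt{2\pi m}}.$$
*(ii) There is an absolute constant $c>0$ such that $\mathcal L_{\rm rev}(k,m)\ge c/(k+\sqrt m)$ whenever $1\le k\le cm$.*

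**Warm Up (Uniform Distribution):** Take $m+1$ buyers with values uniform on $[2,3]$, and suppose that they all bid a listed price $p\le2$. Each wins with probability $m/(m+1)$, and a lower bid never wins. A higher bid $p'$ always wins, but a buyer of value $v$ prefers it only if $p'-p<(v-p)/(m+1)$. So pooling at $p$ is an equilibrium unless another price lies less than $(3-p)/(m+1)$ above it.

In particular, for every $m\ge1$ the list $\{2,1\}$ has one equilibrium with revenue $2m$ and another with revenue $m$. To prove the theorem we must also handle an auctioneer who uses tiny increments or a high reserve.

### 3.2 Pooling Equilibria

For the rest of this section, consider any sequence of triples $(n,m,k)$ with
$$\sigma\to\infty\qquad\text{and}\qquad k\sigma/m\to0.\tag{1}$$
All $o(\cdot)$ terms are uniform over price lists. Set
$$\omega=\min\{\sigma,\ m/(k\sigma)\}^{1/6},\qquad\mu=\omega\sigma,\qquad\lambda=\omega^2\sigma.$$
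Then $\omega\to\infty$ and $\lambda\le\sigma^{4/3}=o(\min\{m,n-m\})$. We need two estimates, which are proved in the Appendix.

**Lemma 1.** *(i) For all $n>m$, the function $g(s)=\min\{s,m\}-F(s)$ satisfies $0\le g(s)\le\min\{\sigma,\ \sigma^2/(4|s-m|)\}$.*

*(ii) Under (1), uniformly in $T\in[0,n]$,*
$$T+m-2F(T)=\mathbb E|S-T|\ge\big(\sqrt{2/\pi}-o(1)\big)\sigma.$$

A posted price with cutoff $T$ rations $T-F(T)$ buyers and leaves $m-F(T)$ units unsold, in expectation. Part (ii) bounds the sum of these two errors. The next lemma shows that, in some equilibrium, $k$ prices ration the high-value buyers as badly as one price does.

**Lemma 2.** *Let $G$ be admissible and put $v_0=V(m+\lambda)$. Suppose that, for some $\kappa>0$,*
$$V(0)-v_0\le4\kappa\lambda,\qquad V(s)-V(t)\ge\tfrac\kappa2(t-s)\quad\text{for }m-\lambda\le s\le t\le m+\lambda.\tag{2}$$
*Then every list of at most $k$ prices has a symmetric BNE with a cutoff $T\in[0,m+\lambda]$ such that exactly the ranks below $T$ bid more than $v_0$, and*
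$$\bar F(s)\le s-\big(T-F(T)\big)+o(\sigma)\qquad\text{uniformly for }s\ge m-\lambda.\tag{3}$$

*Proof.* If no price exceeds $v_0$, take any symmetric BNE and $T=0$. Otherwise let $p$ be the lowest price above $v_0$, and put $\delta=8\kappa\lambda^2/m$. Let $\bar p\ge p$ be the lowest price such that $(\bar p,\bar p+\delta)$ contains no price. Then $\bar p\le p+(k-1)\delta$. Delete all prices above $\bar p$, and take a symmetric BNE of the remaining game.

*The deleted prices are not profitable.* If nobody bids $\bar p$, that bid wins surely. Otherwise its cell is $[0,T_1]$ with $V(T_1)\ge\bar p>v_0$, so $T_1<m+\lambda$. By concavity of $F$ and Lemma 1(i), the bid $\bar p$ then wins with probability
$$\frac{F(T_1)}{T_1}\ge\frac{F(m+\lambda)}{m+\lambda}\ge\frac{m-\sigma}{m+\lambda}\ge1-\frac{2\lambda}m.$$
Every value $v$ satisfies $v-\bar p\le4\kappa\lambda$. A buyer can therefore secure $(v-\bar p-\delta)^+$ by bidding $\bar p$ or abstaining. Every deleted price is at least $\bar p+\delta$ and yields no more than this. So the profile is a BNE for the full list.

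*The surviving prices barely sort the buyers.* Let $T$ be the cutoff of the price $p$. Either $T=0$ or $V(T)\ge p$, so $T<m+\lambda$. A rank $s\in[m-\lambda,T)$ bids at least $p$, and hence
$$\bar x(s)\,(V(s)-p)\ \ge\ u(s)\ \ge\ V(s)-p-k\delta.$$
By (2), $V(s)-p\ge\kappa(T-s)/2$. Since $k\sigma/m\le\omega^{-6}$,
$$1-\bar x(s)\le\frac{2k\delta}{\kappa(T-s)}=\frac{16k\sigma^2\omega^4}{m(T-s)}\le\frac{16\sigma}{\omega^2(T-s)}.$$
Use this bound when $T-s\ge\sigma/\omega^2$, and the bound $1$ otherwise. As $T-s\le2\lambda$, we obtain
$$\int_s^T(1-\bar x)\le\frac\sigma{\omega^2}\big(1+16\ln(2\omega^4)\big)=o(\sigma).$$
Since $\bar F(T)=F(T)$, this proves (3) for $s<T$. For $s\ge T$, (3) follows from $\bar x\le1$. ∎

### 3.3 Proof of Theorem 1

**The instance.** Fix any $\eta\in(0,1/m]$ and define
$$R(s)=\min\{s,m-\lambda\}+\min\{s,m+\mu\}+\eta s(1-s/n).$$
This function is concave. The last term makes $V=R/s$ strictly decreasing, so the distribution is regular and has a density. All values are at most $3$. The virtual value is within $\eta$ of $\mathbf 1[s\le m-\lambda]+\mathbf 1[s\le m+\mu]$.

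Condition (2) eventually holds with $\kappa=1/m$. Indeed, $V(0)=2+\eta$ and $v_0\ge\frac{2m-\lambda}{m+\lambda}\ge2-\frac{3\lambda}m$. Also $|V'|\ge\frac{m-\lambda}{(m+\lambda)^2}\ge\frac1{2m}$ on $[m-\lambda,m+\lambda]$.

Put $B=2m-\lambda$. The optimal revenue is within $1$ of $F(m-\lambda)+F(m+\mu)$, so Lemma 1(i) gives $\text{Rev-OPT}=B\pm o(\sigma)$. Fix any list of at most $k$ prices and take the equilibrium of Lemma 2. We claim that
$$B-\text{Rev}\ge\big(\sqrt{2/\pi}-o(1)\big)\sigma.\tag{4}$$
We may assume that $\text{Rev}\ge B-\sigma$, since otherwise (4) holds. By Proposition 1(iii),
$$\text{Rev}\le\bar F(m-\lambda)+\bar F(m+\mu)+1.\tag{5}$$

**Low prices rarely win.** By (5), $\bar F(m+\mu)\ge m-\sigma-1$. Thus at most $\sigma+1$ winners have rank above $m+\mu$ in expectation, and each pays at most $3$. Proposition 1(iii) with $t=m+\mu$ now gives
$$B-\sigma\le\text{Rev}\le B+1-m\,u(m+\mu)+3(\sigma+1).$$
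Hence $u(m+\mu)\le8\sigma/m$.

Winning at a price of at most $v_0$ would give rank $m+\mu$ a surplus of at least $\frac{\lambda-\mu}{2m}\ge\frac\lambda{4m}$. So every such price wins with probability at most $32\sigma/\lambda=32/\omega^2$. Ranks above $T$ bid such prices or abstain. Using $|m-T|\le\mathbb E|S-T|$, we get
$$\bar F(m+\mu)\le F(T)+\frac{32}{\omega^2}\big(\mu+|m-T|\big)\le F(T)+\frac{32}{\omega^2}\,\mathbb E|S-T|+o(\sigma).$$

**Adding the two errors.** Substitute this bound, and (3) at $s=m-\lambda$, into (5):
$$B-\text{Rev}\ge T+m-2F(T)-\frac{32}{\omega^2}\,\mathbb E|S-T|-o(\sigma).$$
Lemma 1(ii) yields (4). Dividing by $\text{Rev-OPT}\sim2m$, we conclude that under (1),
$$\mathcal L_{\rm rev}(k,m)\ge(1-o(1))\frac{\sigma}{\sqrt{2\pi}\,m}.\tag{6}$$

**Choosing the number of buyers.** For part (i), take $n=m^2$. Then $\sigma\sim\sqrt m$ and (1) holds, so (6) matches Proposition 2.

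For part (ii), note that (6) holds along every sequence satisfying (1). Hence there is an $\epsilon\in(0,\frac12)$ such that $\mathcal L_{\rm rev}(k,m)\ge\sigma/(3m)$ whenever $\sigma\ge1/\epsilon$ and $k\sigma/m\le\epsilon$. Put
$$y=\epsilon\min\{\sqrt m,\ m/k\},\qquad n=m+\lfloor y^2\rfloor.$$
If $1\le k\le cm$ and $c$ is small enough, then $y\ge2/\epsilon$ and $y/2\le\sigma\le y$. Both conditions hold, so the loss is at least $\frac y{6m}\ge\frac{\epsilon}{6(k+\sqrt m)}$. ∎

**Remark 1.** The same instance has an almost optimal equilibrium with two prices. Take the cutoffs $T_1=m-\lambda$ and $T_2=m+\mu$, and let $\bar x_1>\bar x_2$ be the winning probabilities of the two cells. The prices
$$p_2=V(T_2),\qquad p_1=V(T_1)-\big(V(T_1)-p_2\big)\,\bar x_2/\bar x_1$$
make both cutoff ranks indifferent, so they support these cutoffs. By Proposition 1(iii), the revenue is at least $\text{Rev-OPT}-2\eta m$, and $\eta$ can be arbitrarily small.

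## 4 A Matching Upper Bound for Revenue

**Theorem 2.** *There is an absolute constant $C$ such that $\mathcal L_{\rm rev}(k,m)\le C/k$ for $1\le k\le m$. Consequently, $\mathcal L_{\rm rev}(k,m)=\Theta(1/(k+\sqrt m))$ for $1\le k\le cm$.*

The second statement follows from the first, Proposition 2 and Theorem 1(ii). For the first, we may assume that $k$, and hence $m$, exceeds a large absolute constant.

The density $f$ of $S$ is log-concave. We use three standard consequences (Lovász and Vempala, 2007, Section 5):
$$f\le1/\sigma,\qquad\min\{\mathbb P[S\le m],\ \mathbb P[S\ge m]\}\ge1/e,\qquad\mathbb P[|S-m|\ge t\sigma]\le e^{1-t}.\tag{7}$$
Given the first bound, the integral below is smallest when the mass sits next to $b$. Hence, for $a<b$,
$$\int_a^b(b-s)f(s)\,ds\ge\frac\sigma2\,\mathbb P[a<S<b]^2.\tag{8}$$

### 4.1 The Price Construction

Let $h=1+4\ln m$ and $s_0=m-h\sigma$. Then $s_0\ge m/2$ and $\mathbb P[S\le s_0]\le m^{-4}$. If $r^*\le s_0$, the single price $V(r^*)$ earns at least $(1-m^{-4})R(r^*)$, which suffices. So assume $r^*>s_0$, and define
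$$z=\max\{0,\ \ln(k\sigma/m)\},\qquad r=\min\{r^*,\ m+z\sigma\},$$
$$r'=\min\{r,m\},\qquad\tau=\mathbb E[(r'-S)^+].$$
Here $z\le\ln k\le h$, $s_0<r\le3m/2$ and $0<\tau\le\sigma$. If $r>m$, then (7) and (8) also give $\tau\ge\sigma/(2e^2)$.

Scale values so that $V(r)=1$. Since $R$ is nondecreasing on $[0,r]$, we have $R\le3m/2$ there, and
$$0\le\phi\le V\le3,\qquad|V'|=\frac{V-\phi}s\le\frac6m\qquad\text{on }[s_0,r].\tag{9}$$

The price list is the union of two grids, each with $\lfloor k/2\rfloor$ equally spaced points including its endpoints. The absolute constant $K$ is chosen in Section 4.3.

* The *wide grid* runs from $1$ to $V(r')$. Its step is $\Delta_1=O(z\sigma/(mk))$. It is a single point if $r\le m$.
* The *narrow grid* runs from $\max\{1,\ V(r')-K\tau/m\}$ to $V(r')+K\tau/m$. Its step is $\Delta_2=O(K\tau/(mk))$.

The lowest price is $V(r)$, so we compare with $\text{OPT}_r=\mathbb E[R(\min\{S,r\})]$. This is at least $R(s_0)x(s_0)\ge m/4$. Because $\phi\le1$ beyond $r$, the tail bound in (7) gives
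$$\text{Rev-OPT}-\text{OPT}_r\le\mathbb E[(S-m-z\sigma)^+]\le e^{1-z}\sigma\le em/k.\tag{10}$$
It remains to show that $\text{OPT}_r-\text{Rev}=O(m/k)$ in every symmetric BNE.

### 4.2 The Loss from Pooling

Fix a symmetric BNE. By Proposition 1, its last cutoff is $r$, and $u(r)=0$. Let $\hat R$ be the linear interpolation of $R$ at the cutoffs. Then $\text{Rev}=\int_0^r\phi\bar x=\int_0^r\hat R'x=\mathbb E[\hat R(\min\{S,r\})]$, so
$$\text{OPT}_r-\text{Rev}=\int_0^r(R-\hat R)f\ \ge0.\tag{11}$$

Call the cell $[a,b]$ with $a\le s_0<b$ the *main cell*, and let $p$ be its price. Earlier cells are almost never rationed, and later cells are short. Only the main cell can spread a substantial amount of rationing over order $m$ buyers. The next lemma, proved in the Appendix, makes this precise.

**Lemma 3.** *Suppose that there is a price in $(p,p+\Delta]$, and a price in $(p',p'+\Delta']$ for every listed $p'<p$. Then*
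$$\text{OPT}_r-\text{Rev}=O\!\left(1+\frac{m^2\Delta}\tau+(m\Delta'h)^{2/3}\sigma^{1/3}\right),$$
*with an absolute constant that does not depend on $K$.*

### 4.3 Proof of Theorem 2

We show that $p$ lies in the range of the narrow grid. The constants in the first two steps do not depend on $K$.

**The price $p$ is not too high.** In expectation there are $F(r)$ winners. All pay at least $1$, and at least $F(s_0)$ of them pay at least $p$. By (11) and Jensen's inequality,
$$F(r)+(p-1)F(s_0)\le\text{Rev}\le\text{OPT}_r\le F(r)\,V(F(r)).$$
We have $F(r)\ge F(r')=r'-\tau\ge m/4$. Since $R(r'-\tau)\le R(r')$,
$$V(F(r))\le V(r'-\tau)\le V(r')+12\tau/m.$$
Also $F(r)/F(s_0)=1+O(h\sigma/m)$, because $r-s_0\le2h\sigma$. Therefore
$$p-1\le\big(1+O(h\sigma/m)\big)\big(V(r')-1+12\tau/m\big).$$
If $r\le m$, then $V(r')=1$. If $r>m$, then $V(r')-1=O(h\sigma/m)$ and $(h\sigma/m)^2=O(\sigma/m)=O(\tau/m)$. In both cases $p\le V(r')+K_1\tau/m$ for an absolute constant $K_1$.

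**The price $p$ is not too low.** Suppose that $p<V(r')$. Then $r>m$ and $z>0$. Thus $k\sigma>m$, which gives $\sigma>1$ and $k>\sqrt m$. The wide grid lets us apply Lemma 3 with $\Delta=\Delta'=\Delta_1$:
$$\text{OPT}_r-\text{Rev}=O\big(1+zm/k+\sigma(h^2/k)^{2/3}\big)=O(\sigma),$$
where we used $zm/k=\sigma ze^{-z}\le\sigma$. Since $\text{OPT}_r\ge V(m)F(m)\ge mV(m)-3\sigma$, it follows that
$$\text{Rev}\ge mV(m)-O(\sigma).$$

On the other hand, the next price above $p$ is at most $p+\Delta_1$, and it wins with probability at least $1-m^{-4}$. Consider a cell $[a',b']$ before the main cell. Rank $b'$ could bid that next price, so the price of her cell is at most $p+\Delta_1+m^{-4}V(b')$. The cell has at most $b'$ winners in expectation, and $b'V(b')\le3m/2$. There are at most $m$ cells, so
$$\text{Rev}\le m(p+\Delta_1)+1=mp+O(\sigma).$$
Comparing the two bounds and using $\tau\ge\sigma/(2e^2)$ gives $p\ge V(r')-K_2\tau/m$ for an absolute constant $K_2$.

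**Completing the proof.** Fix $K>\max\{K_1,K_2\}$. Then $p$ is in the range of the narrow grid and below its top point. Apply Lemma 3 with $\Delta=\Delta_2$ and $\Delta'=\max\{\Delta_1,\Delta_2\}=O(h\sigma/(mk))$:
$$\text{OPT}_r-\text{Rev}=O\big(1+m/k+\sigma(h^2/k)^{2/3}\big)=O(m/k).$$
The last step uses $k\le m$, which gives $\sigma h^{4/3}k^{1/3}\le m^{5/6}h^{4/3}=O(m)$. Together with (10) and $\text{Rev-OPT}\ge m/4$, this proves the theorem. ∎

## 5 Extension to Welfare

**Theorem 3.** *If $m\to\infty$ and $k=o(\sqrt m)$, then $\mathcal L_{\rm wel}(k,m)=(1+o(1))/\sqrt{2\pi m}$. For all $k$ and $m$,*
$$\mathcal L_{\rm wel}(k,m)\le\frac4k+\frac1m.$$
*There is an absolute constant $c>0$ such that $\mathcal L_{\rm wel}(k,m)=\Theta(1/(k+\sqrt m))$ for $1\le k\le cm$.*

*Proof.* **Lower bounds.** Assume (1), and let $V$ be piecewise linear through the points
$$(0,\ 2+1/m),\qquad(m-\lambda,\ 2),\qquad(m+\lambda,\ 0),\qquad(n,\ 0).$$
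Condition (2) holds with $\kappa=1/\lambda$ and $v_0=0$. In the equilibrium of Lemma 2, ranks above $T$ abstain, so $\bar F\le F(T)$ everywhere. Integration by parts gives
$$\text{Wel-OPT}-\text{Wel}=\int_0^n(F-\bar F)|V'|\ge\frac1\lambda\int_{m-\lambda}^{m+\lambda}(F-\bar F).$$

On $[m-\lambda,m]$, (3) gives $F-\bar F\ge T-F(T)-g-o(\sigma)$. On $[m,m+\lambda]$, we have $F-\bar F\ge m-F(T)-g$. By Lemma 1(i), $g\le\sigma$ within distance $\mu$ of $m$, and $g\le\sigma/(4\omega)$ elsewhere. So $g$ contributes only $O(\sigma/\omega)$, and the welfare loss is at least $T+m-2F(T)-o(\sigma)$.

Since $\text{Wel-OPT}\le2m+1$, Lemma 1(ii) proves (6) for $\mathcal L_{\rm wel}$. The two choices of $n$ in Section 3.3 give both lower bounds.

**Upper bound.** We may assume $m\ge2$. Let $P=4\,\text{Wel-OPT}/m$ and $\Delta=P/k$, and announce the prices $\Delta,2\Delta,\dots,P$. Fix a symmetric BNE. Let $\beta(s)$ be the bid of rank $s$, with $\beta=0$ for abstention.

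If $\beta(s)<P$, then the bid $\beta(s)+\Delta$ wins with probability at least $x(s)$. If the price $P$ is used, its cell $[0,T_1]$ satisfies $P\,F(T_1)\le\text{Wel-OPT}$, so $F(T_1)\le m/4$. Lemma 1(i) gives $F(m/2)\ge(m-1)/2$. Hence $T_1\le m/2$, and the bid $P$ wins with probability at least $1-1/m$. In both cases
$$u(s)\ge(1-1/m)\big(V(s)-\beta(s)-\Delta\big)x(s).$$
Since $\beta$ is constant on cells, $\text{Rev}=\int\beta x$. Using $\int x=m$,
$$\text{Wel}=\int u+\text{Rev}\ge\Big(1-\frac1m\Big)\big(\text{Wel-OPT}-m\Delta\big)=\Big(1-\frac1m\Big)\Big(1-\frac4k\Big)\text{Wel-OPT}.$$
This bound and Proposition 2 match the lower bounds. ∎

## 6 Conclusion

The worst-case advantage of a few descending prices over one posted price depends on which equilibrium the buyers play. For large $m$, and without control over that choice, $o(\sqrt m)$ levels give the same worst-case loss as one level to leading order. From there up to $cm$ levels, the loss in the worst symmetric equilibrium falls at rate $1/k$.

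Our lower bounds apply a fortiori when asymmetric equilibria are counted. They remain tight in that setting for $k=O(\sqrt m)$, because one price has a unique equilibrium. We have not proved the $O(1/k)$ upper bounds for asymmetric equilibria, and we leave open the tight rate for $k>cm$.

## Appendix A: Omitted Proofs

### Proof of Proposition 1

(i) Suppose that the other buyers use a cutoff vector $\mathbf T$. The bids then win with probabilities $x_1\ge\dots\ge x_k$, which are continuous in $\mathbf T$. Put $x_{k+1}=p_{k+1}=0$. A buyer who uses cutoffs $\mathbf t$ has expected utility
$$\frac1n\sum_{j=1}^k\left[(x_j-x_{j+1})\int_0^{t_j}V-(p_jx_j-p_{j+1}x_{j+1})\,t_j\right].$$
This is jointly continuous, and concave in $\mathbf t$. By Kakutani's theorem, some $\mathbf T$ is a best response to itself among cutoff strategies. The highest optimal bid is nondecreasing in the value, so some cutoff strategy is optimal among all strategies. Hence $\mathbf T$ is a BNE.

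(ii) Call a price *used* if it is bid with positive probability. On the event that all other buyers bid a given used price, that price wins with probability $m/n\in(0,1)$ and any higher price wins surely. Thus used prices have positive winning probabilities that strictly increase with the price. In particular, almost surely nobody bids above her value.

Adding the incentive constraints of two distinct values shows that the higher value wins weakly more often, and so bids weakly more. This gives the cutoffs, and continuity gives $V(T_j)\ge p_j$ for each cell. If $T_k<n$, then $p_k$ wins with positive probability, so abstainers have value at most $p_k$. Finally, ranks below $T_j$ outbid all other ranks and therefore win $F(T_j)$ units in expectation. Subtracting gives the winning probability of each cell.

(iii) The formula for $u$ is the envelope theorem. It implies $\int_0^tu=t\,u(t)+\int_0^ts\,\bar x(s)|V'(s)|\,ds$. The total payment is $\int_0^t(V\bar x-u)$, and $\phi=V-s|V'|$. ∎

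### Proof of Proposition 2

With one price, a bid always wins with positive probability, so buyers bid exactly when their value exceeds the price.

For revenue, post $V(t)$ with $t=\min\{m,r^*\}$. This earns $R(t)F(t)/t\ge R(t)F(m)/m$, and $R(t)\ge\text{Rev-OPT}$ by Jensen's inequality. For welfare, post $V(m)$, or let the price decrease to zero if $V(m)=0$. The welfare, or its limit, is at least $\frac{F(m)}m\int_0^mV\ge\frac{F(m)}m\text{Wel-OPT}$.

Finally, $F(m)=\mathbb E[\min\{\mathrm{Bin}(n,m/n),m\}]\ge m(1-e^{-m}m^m/m!)$ by Yan (2011, Lemma 4.2). The last inequality of the proposition is Stirling's bound. ∎

### Proof of Lemma 1

(i) We have $g(s)=\mathbb E[(s-S)^+]$ for $s\le m$, and $g(s)=\mathbb E[(S-s)^+]$ for $s\ge m$. Both are at most $\mathbb E|S-m|\le\sigma$. For the second bound, apply $(y-d)^+\le y^2/(4d)$ with $y=\pm(S-m)$ and $d=|s-m|$.

(ii) The identity follows from $|S-T|=S+T-2\min\{S,T\}$. Under (1), both Beta parameters tend to infinity, so $(S-m)/\sigma$ converges in distribution to a standard normal $Z$. These variables have second moment one and are therefore uniformly integrable. The minimum of $\mathbb E|S-T|$ over $T$ is attained at the median of $S$, which is $m+o(\sigma)$. Hence the minimum is $(\mathbb E|Z|+o(1))\sigma=(\sqrt{2/\pi}+o(1))\sigma$. ∎

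### Proof of Lemma 3

By (11), we must sum $\ell=\int_a^b(R-\hat R)f$ over the cells $[a,b]$. Cells before the main cell lie in $[0,s_0]$, so together they contribute at most $2m\cdot m^{-4}$.

**Three inequalities for a cell.** Take any other cell $[a,b]$. Let $p'$ be its price, and suppose that there is a price in $(p',p'+d]$. Define
$$D=V(a)-p',\qquad q=\int_a^bf,\qquad\gamma=\int_a^b(b-s)f(s)\,ds,\qquad\psi=\frac{R(b)-R(a)}{b-a}-\phi(b).$$
The winning probability $\bar x$ of the cell satisfies $x(a)-\bar x=\gamma/(b-a)$. A higher bid wins with probability at least $x(a)$. So each rank $s$ in the cell satisfies $(V(s)-p')\bar x\ge(V(s)-p'-d)\,x(a)$. Rearranging and letting $s\downarrow a$ gives
$$D\gamma\le(b-a)\,d.\tag{12}$$
On the cell, $R(s)\le sV(a)$ and $\hat R(s)\ge sV(b)\ge sp'$. Also $R$ lies below its tangent at $b$, so $R(s)-\hat R(s)\le(b-s)\psi$. Therefore
$$\ell\le2mDq\qquad\text{and}\qquad\ell\le\psi\gamma.\tag{13}$$

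**Cells after the main cell.** By (8), $q^2\le2\gamma/\sigma$. Combining this with (12) and (13),
$$\ell^3\le(2mDq)^2\,\psi\gamma\le\frac{8m^2(D\gamma)^2\psi}\sigma\le\frac{8(m\Delta')^2}\sigma\,(b-a)^2\,\psi.$$
These cells lie in $[s_0,r]$, so their lengths sum to at most $2h\sigma$. Since $\psi\le\phi(a)-\phi(b)$, their values of $\psi$ sum to at most $3$ by (9). Hölder's inequality gives $\sum\ell=O((m\Delta'h)^{2/3}\sigma^{1/3})$.

**The main cell.** Here (12) gives $D\gamma\le2m\Delta$. The slope of the chord is at most $R(b)/b=V(b)$, so $\psi\le V(b)-\phi(b)\le3$. There are two cases.

*Case 1: $b\ge r'-\tau/2$.* Since $a\le s_0$,
$$\gamma\ge\mathbb E[(b-S)^+]-2m\cdot m^{-4}\ge\tau/2-1.$$
If $\gamma\le1$, then $\ell\le\psi\gamma\le3$. Otherwise $\gamma\ge\tau/4$, and $\ell\le2mD\le16m^2\Delta/\tau$.

*Case 2: $b<r'-\tau/2$.* By concavity of $R$, the quantity $t^2|V'(t)|=R(t)-t\phi(t)$ is nondecreasing. Hence, for $t\in[b,r]$,
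$$|V'(t)|\ge\frac{b\,(V(b)-\phi(b))}{r^2}\ge\frac\psi{5m}.$$
Both $b$ and $r$ are cutoffs, so $\int_b^r\bar x=\int_b^rx\ge(r'-b)\,x(m)\ge\tau/(2e)$. Proposition 1(iii) now gives
$$D\ge V(b)-p\ge u(b)=\int_b^r\bar x|V'|\ge\frac{\psi\tau}{10em}.$$
Thus $\ell\le\psi\gamma\le10em\,D\gamma/\tau\le20e\,m^2\Delta/\tau$.

Adding the contributions of the three kinds of cells proves the lemma. ∎
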